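\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\He}{\mathrm{He}}

\title{Optimal Subspace Representations for Meta-Learning\\ with Arbitrary Nonlinear Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many tasks depend on the same few input directions, learning these directions makes later tasks cheap. Sharp rates for this problem are known only when the directions show up in the linear correlation between input and label, which fails for XOR and for even neural nets. This work treats arbitrary bounded nonlinear tasks with Gaussian inputs. Suppose $k$ tasks with $n\ge2$ samples each share an $r$-dimensional subspace of $\R^d$, and their moments up to order $s$ cover it with strength $\lambda$. We show that the minimax subspace error is
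\[
\sqrt{\frac{d}{kn\lambda}}+\frac1{n\lambda}\sqrt{\frac{d\,r^{s-1}}{k}}
\]
up to constants depending only on $s$. For $s=1$ the upper bound needs no further condition. For $s\ge2$ it holds once the displayed rate is below $\log^{-2}(2r)$. A two-step spectral method attains the rate when $kn^2\lambda^2\gtrsim d^s$, and a low-degree lower bound indicates that efficient methods need this condition.
\end{abstract}

\section{Introduction}

A learner who has seen many related tasks should need little data for the next one. A classical way to obtain this gain is to extract a representation that the old tasks share \cite{caruana,baxter,maurer}. In the basic model there are $k$ tasks with $n$ samples each, and every label depends on the input $x\in\R^d$ through the same $r$-dimensional subspace. For linear regression tasks, sample complexity bounds are given in \cite{kong,tripuraneni,du}.

Gulluk, Sun, Oymak and Fazel \cite{gsof} carried this theory to nonlinear tasks with Gaussian inputs. They estimate $M_1=\frac1k\sum_jh_jh_j^\top$, where $h_j$ is the mean of $yx$ in task $j$. Their main theorem gives spectral error $\epsilon$ with probability $1-\delta$ when
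\begin{equation}\label{eq:old}
kn\gtrsim d\log^2(kd/\delta)\max\{\epsilon^{-2},\ \epsilon^{-1}\log(kd/\delta)\}.
\end{equation}
The resulting subspace error is $\tilde O(\lambda^{-1}\sqrt{d/(kn)})$, where $\lambda=\lambda_r(M_1)$. Niu, Su, Xu and Yang \cite{niu} proved the lower bound
\begin{equation}\label{eq:first}
\sqrt{\frac d{kn\lambda}}+\frac1{n\lambda}\sqrt{\frac dk}
\end{equation}
for linear regression. Their upper bound, which extends to nonlinear tasks, exceeds it by logarithms and a condition number factor. The sharpest results to date are due to Cai, Chakraborty and Kpotufe \cite{cck}. They show that \eqref{eq:first} is the minimax rate for single-index binary classification when $n\gtrsim r$ and $k\lesssim de^{cn}$. They also obtain it for linear regression with general designs when $n\gtrsim d$, and up to logarithms for single-index regression.

These nonlinear guarantees see a task only through $\E[yx]$. This vector is zero for XOR and for every even function, so the bounds can be vacuous however diverse the tasks are. Collins et al.\ \cite{collins} analyze gradient descent on certain distributions of Boolean tasks, with $kn\gtrsim4^rd^2$ samples. Higher moments are well understood for a \emph{single} task with fixed $r$ \cite{dlb,lvm}. In particular, Damian, Lee and Bruna \cite{dlb} use moments of order $s$ with $n\gtrsim d^{s/2}$ samples. In meta-learning, however, a task may have only two samples, and the moments of different tasks may cancel when pooled.

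\medskip
\noindent\emph{How many tasks, and how many samples per task, does a shared subspace cost when the nonlinearities are unrestricted?}
\medskip

We work in the model of \cite{gsof} and replace $M_1$ by a matrix $M_s$ built from the first $s$ moments. For large enough $s$ it detects every direction that affects some regression function. Our contributions are as follows.

\noindent$\bullet$ \textbf{Moment estimation of every order:} We give an estimator of $M_s$ whose error bound has no logarithms in $d,r,k,n$. For $s=1$ it is the estimator of \cite{gsof}, and \eqref{eq:old} improves to $kn\gtrsim(d+\log(1/\delta))/\epsilon^2$. It attains \eqref{eq:first} for all bounded tasks, all $n\ge2$ and all $k$. This removes the three restrictions above from the classification result of \cite{cck}.

\noindent$\bullet$ \textbf{Minimax rate:} For every $s$, we prove upper and lower bounds that match in all of $d,r,k,n,\lambda$. The whole statistical price of order $s$ is a factor $r^{(s-1)/2}$ in the second term of \eqref{eq:first}. In particular, the number of tasks needed is linear in $d$, even with two samples per task.

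\noindent$\bullet$ \textbf{Efficient learning and few-shot transfer:} Two eigendecompositions attain the minimax rate when $kn^2\lambda^2\gtrsim d^s$, and low-degree tests fail below this threshold. We then convert subspace error into risk on a new task.

\section{Problem Formulation}

Meta-training produces an estimate $\hat W$ of the representation. Few-shot learning then fits a new task on the features $\hat Wx$. Throughout, $s\ge1$ is an integer and $\|\cdot\|$ is the Euclidean or spectral norm. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $s$. For $\delta\in(0,1)$, the symbol $\Lambda$ denotes a factor $C\log^C(e/\delta)$ with $C$ sufficiently large.

\begin{definition}\label{def:data}
\textbf{Meta-training data.} Let $W\in\R^{r\times d}$ have orthonormal rows, with $1\le r<d$, and put $\Pi=W^\top W$. Task $j\le k$ supplies $n\ge2$ i.i.d.\ samples $(x_{i,j},y_{i,j})$, independently of the other tasks. Inputs are $\mathcal N(0,I_d)$ and labels lie in $[-1,1]$. The conditional law of the label is an arbitrary unknown $p_j(y\mid Wx)$, with mean $f^j(Wx)$.
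\end{definition}

Bounded labels are the setting of \cite{gsof}, where $yx$ is assumed sub-Gaussian. Indeed, a unit vector $u$ with $Wu=0$ gives $\E e^{\theta yu^\top x}=\E e^{\theta^2y^2/2}$, so variance proxy $\sigma^2$ forces $|y|\le\sigma$. We take $\sigma=1$. Other labels can first be passed through any bounded function.

Let $\He_\ell(x)$ be the $\ell$-th derivative tensor of $t\mapsto e^{t^\top x-\|t\|^2/2}$ at $t=0$. Thus $\He_1(x)=x$ and $\He_2(x)=xx^\top-I$.

\begin{definition}
\textbf{Moment matrix.} Let $H_{j,\ell}$ be the tensor $\E[f^j(Wx)\He_\ell(x)]$, reshaped as a $d\times d^{\ell-1}$ matrix. For an orthogonal projection $P$ on $\R^d$, set
\begin{equation}\label{eq:M}
M(P)=\frac1k\sum_{j=1}^k\sum_{\ell=1}^s\binom{s-1}{\ell-1}s^{-\ell}\,H_{j,\ell}P^{\otimes(\ell-1)}H_{j,\ell}^\top,\qquad M_s=M(I).
\end{equation}
\end{definition}

\begin{assumption}\label{ass}
The $r$-th largest eigenvalue of $M_s$ is at least $\lambda>0$.
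\end{assumption}

To estimate $M(P)$ without forming tensors, we split each input into $s$ independent copies. This device is known as Gaussian cloning \cite{bbh}. For each input $x$, draw fresh independent $g_1,\dots,g_s\sim\mathcal N(0,I_d)$ with average $\bar g$, and put
\[
x^{(a)}=x/\sqrt s+g_a-\bar g,\qquad a=1,\dots,s.
\]
Computing covariances shows that the clones are independent $\mathcal N(0,I_d)$ vectors. They sum to $\sqrt s\,x$.

\begin{definition}\label{def:est}
\textbf{Cloned moment estimator.} Let $P$ have rank $\rho\ge1$, and put
\[
m=\lfloor n/2\rfloor,\quad D=(\rho+1)^{s-1},\quad \alpha=\frac d{km},\quad \eta=\frac1m\sqrt{\frac{dD}k},\quad \kappa=2C_0\Big(m+\frac D\eta\Big),
\]
where $C_0\ge1$ is the constant of Lemma~\ref{lem:psi}. Let $Z_j,Z_j'\in\R^{m\times d}$ have rows $y_{i,j}x_{i,j}^{(1)}$, for $i\le m$ and $m<i\le2m$ respectively. Let $K_j\in\R^{m\times m}$ have entries
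\[
K_j[i,i']=\prod_{a=2}^s\Big(1+\big\langle x_{i,j}^{(a)},Px_{m+i',j}^{(a)}\big\rangle\Big).
\]
With $\chi_j=\mathbf 1\{\|K_j\|\le\kappa\}$, define
\begin{equation}\label{eq:Mhat}
\hat M(P)=\frac1{2km^2}\sum_{j=1}^k\chi_j\big(Z_j^\top K_jZ_j'+Z_j'^\top K_j^\top Z_j\big).
\end{equation}
\end{definition}

For $s=1$, each $K_j$ is the all-ones matrix and $\chi_j=1$. Then \eqref{eq:Mhat} is the estimator of \cite{kong,gsof}, averaged over tasks. For $s\ge2$ it is a decoupled multi-task relative of the Hermite U-statistic of \cite{dlb}.

\medskip
\noindent\textbf{Subspace estimation.} For $\hat W\in\R^{r\times d}$ with orthonormal rows, let $\dist(\hat W,W)=\|\hat W^\top\hat W-\Pi\|$, the sine of the largest principal angle. It is within a factor $\sqrt2$ of the aligned distance $\|\hat W-W\|$ in \cite{gsof}. Algorithm~\ref{alg} finds a rough subspace and then restricts the weights $K_j$ to it. A similar projection step is used in tensor SVD \cite{zx}.

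We divide data into $L$ \emph{folds} as follows. If $n\ge2L$, each fold receives $\lfloor n/L\rfloor$ samples of every task. Otherwise each task is sent to an independent uniformly random fold. In the other folds it is replaced by fresh Gaussian inputs with label zero.

\begin{algorithm}[t]
\caption{Two-step meta-training}\label{alg}
\begin{algorithmic}
\REQUIRE Meta-training data, representation size $r$, order $s$
\STATE Divide the data into two folds.
\STATE On fold 1, let $Q$ be the projection onto the top $r$ eigenvectors of $\hat M(I)$.
\STATE On fold 2, let the rows of $\hat W$ be the top $r$ eigenvectors of $\hat M(Q)$.
\RETURN $\hat W$
\end{algorithmic}
\end{algorithm}

\begin{definition}
\textbf{Few-shot learning.} A new task has $x\sim\mathcal N(0,I_d)$ and $\E[y\mid x]=f^*(Wx)$. In the logistic case, $y\in\{0,1\}$ and $f^*(z)=\phi(\theta^{*\top}z)$, with $\phi$ the sigmoid and $\|\theta^*\|\le a$. Let $\mathcal L(\theta;\hat W)$ be the population cross-entropy of $\phi(\theta^\top\hat Wx)$. Let $\hat\theta$ minimize its empirical version on $n_0$ new samples, subject to $\|\theta\|\le a$.
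\end{definition}

\section{Main Results}

Theorem~\ref{thm:moment} controls the moment estimator, and Theorem~\ref{thm:upper} gives the subspace error. Theorems~\ref{thm:lower} and \ref{thm:ld} are the statistical and computational lower bounds. Theorem~\ref{thm:few} treats the new task. All proofs are in the appendix.

\subsection{Results on Meta-training}

\begin{lemma}\label{lem:pop}
(a) The range of $M(P)$ lies in the row space of $W$, and $\tr M(P)\le1$.
(b) If $\|(I-P)W^\top\|\le1/2$, then $M(P)\succeq(3/4)^{s-1}M_s$.
(c) $M_s$ has rank $r$ for all large $s$, unless all the functions $f^j(Wx)$ are a.e.\ constant along a common direction in the row space of $W$.
\end{lemma}

By (a) and (b), a rough projection $P$ keeps the range exactly right and loses only a constant factor of signal. By (c), Assumption~\ref{ass} holds for some $s$ and $\lambda$ whenever the regression functions identify the subspace. Part (a) also shows that $\lambda\le1/r$.

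\begin{theorem}[Moment Estimator]\label{thm:moment}
Fix $P$ and write $\|u\|_M^2=u^\top M(P)u$. If $\eta\le1$, then with probability at least $1-\delta$, all unit vectors $u,v$ satisfy
\begin{equation}\label{eq:main}
\big|u^\top(\hat M(P)-M(P))v\big|\le\Lambda\Big[\sqrt\alpha\,\big(\|u\|_M+\|v\|_M\big)+\alpha+\eta\Big].
\end{equation}
For $s=1$, the bound holds for every $\eta$, with an absolute constant in place of $\Lambda$ and with $d+\log(1/\delta)$ in place of $d$.
\end{theorem}

For $s=1$ this gives $\|\hat M(I)-M_1\|\le\epsilon$ once $kn\ge C(d+\log(1/\delta))/\epsilon^2$, for any $\epsilon\in(0,1)$. For one task and fixed $\delta$, it gives error $\epsilon$ when $n\gtrsim d^{s/2}/\epsilon+d/\epsilon^2$. The analogous bound in \cite{dlb} has $dr^s/\epsilon^2$ as its second term.

The bound \eqref{eq:main} is smaller in weak directions of $M(P)$. This keeps the condition number out of the subspace error, as the perturbation bound of \cite{cz} does in \cite{cck}. Define
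\begin{equation}\label{eq:rate}
\eps_\rho=\sqrt{\frac d{kn\lambda}}+\frac1{n\lambda}\sqrt{\frac{d\,\rho^{s-1}}k},\qquad \eps_*=\eps_r.
\end{equation}

\begin{theorem}[Subspace Recovery]\label{thm:upper}
Under Assumption~\ref{ass}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $s=1$, the top $r$ eigenvectors of $\hat M(I)$ satisfy $\dist(\hat W,W)\le C\eps_*$, with $d+\log(1/\delta)$ in place of $d$.
\item[(b)] If $kn^2\lambda^2\ge\Lambda d^s$, Algorithm~\ref{alg} satisfies $\dist(\hat W,W)\le\Lambda\eps_*$.
\item[(c)] If $\eps_*\le\log^{-2}(2r)$, the same bound holds when the step on fold 1 is replaced by the search in Appendix~\ref{app:upper}.
\end{enumerate}
\end{theorem}

None of these estimators needs to know $\lambda$ or the link functions. Algorithm~\ref{alg} takes $O(k(n^3+n^2d+nd^2)+d^3)$ operations, so the exponent does not grow with $s$. The search in (c) takes exponential time.

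\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $d\ge2r$, $\lambda\le c/r$ and $k\ge2$. If $s=1$, let $k\ge2r$. For every estimator $\hat W$, there are a matrix $W$ and binary classification tasks satisfying Assumption~\ref{ass} such that
\[
\mathbb P\big(\dist(\hat W,W)\ge c\min\{1,\eps_*\}\big)\ge1/7 .
\]
\end{theorem}

Under these conditions, the number of tasks that is necessary and sufficient for error $\epsilon\le c\log^{-2}(2r)$ with probability $0.9$ is
\begin{equation}\label{eq:k}
k\asymp\frac d{\epsilon^2}\Big(\frac1{n\lambda}+\frac{r^{s-1}}{n^2\lambda^2}\Big).
\end{equation}
One case is not settled up to constants: $s\ge2$ and $\log^{-2}(2r)<\eps_*<1$, when the condition in (b) fails. There the trivial bound $\dist\le1$ is within a factor $C\log^2(2r)$ of the lower bound.

Algorithm~\ref{alg} needs $d^s/(n\lambda)^2$ tasks in addition to \eqref{eq:k}. The next result shows that low-degree polynomials need about this many even to detect the last direction.

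\begin{theorem}[Low-degree Lower Bound]\label{thm:ld}
Under the conditions of Theorem~\ref{thm:lower}, there are two laws of the data with the following property. The law $\mathbb P$ is a mixture of instances satisfying Assumption~\ref{ass}. Under $\mathbb Q$, the labels depend on only $r-1$ directions. If $\Phi$ is a polynomial of degree at most $b$ in the inputs, with coefficients depending arbitrarily on the labels, then
\[
(\E_{\mathbb P}\Phi-\E_{\mathbb Q}\Phi)^2\le\Big[\exp\big(Ckn^2\lambda^2(b/d)^s\big)-1\Big]\operatorname{Var}_{\mathbb Q}\Phi .
\]
\end{theorem}

Such a bound is standard evidence of hardness \cite{kwb}, although it does not rule out all efficient algorithms. It is also a worst-case statement. Tasks with staircase structure can be easier \cite{dlb}.

\subsection{Results on Few-shot Learning}

The passage to a new task uses standard arguments. For part (a), compare \cite{cdw} and the single-index version in \cite{cck}.

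\begin{theorem}\label{thm:few}
Fix $\hat W$ with $\dist(\hat W,W)\le\epsilon$.
(a) If $f^*$ is $L$-Lipschitz, some $f$ satisfies $\E(f(\hat Wx)-f^*(Wx))^2\le L^2\epsilon^2$.
(b) In the logistic case,
\[
\E\mathcal L(\hat\theta;\hat W)-\mathcal L(\theta^*;W)\le2a\sqrt{r/n_0}+a^2\epsilon^2/8 .
\]
\end{theorem}

By Theorem~\ref{thm:upper} we may take $\epsilon=\Lambda\eps_*$. The representation term in \cite{gsof} is $L\sqrt r\,\epsilon$. Part (a) gives $L\epsilon$ for any loss that is $1$-Lipschitz in the prediction, and the term is quadratic in $\epsilon$ for the squared and logistic losses.

\section{Examples}

In both examples $M_1=0$, so the guarantees of \cite{gsof,niu,cck} do not apply. We write $z=Wx$ and fix $\delta$.

\noindent\textbf{Even neural nets.} Let $f^j(z)=\min\{|\theta_j^\top z|,1\}$ for unit vectors $\theta_j$. This is a network with four ReLU units. Here $M_2$ is a positive constant times $W^\top(\frac1k\sum_j\theta_j\theta_j^\top)W$, so well-spread tasks have $\lambda\asymp1/r$. Algorithm~\ref{alg} reaches error $\epsilon$ when
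\[
k\gtrsim\frac{d^2r^2}{n^2}+\frac1{\epsilon^2}\Big(\frac{dr}n+\frac{dr^3}{n^2}\Big).
\]

\noindent\textbf{Parities.} Let task $j$ have label $\sign(\prod_{l\in S_j}z_l)$ with $|S_j|=s\ge2$, and let all $r$ coordinates be used about equally often. Moments of order below $s$ vanish. The matrix $H_{j,s}H_{j,s}^\top$ is $(2/\pi)^s(s-1)!$ times the projection onto the directions in $S_j$. Hence $\lambda\asymp1/r$ and
\[
\eps_*^2\asymp\frac{dr}{kn}\Big(1+\frac{r^s}n\Big).
\]
This is the parameter-counting rate $dr/(kn)$ once $n\gtrsim r^s$. By Theorem~\ref{thm:lower}, the threshold $r^s$ cannot be lowered uniformly over task families with this $\lambda$.

\appendix

\section{Preliminaries}

For a random variable $X\ge0$, write $X\prec a$ if $(\E X^q)^{1/q}\le Cq^Ca$ for all $q\ge2$. Markov's inequality then gives $X\le\Lambda a$ with probability at least $1-\delta$. Such bounds can be added and multiplied, by the inequalities of Minkowski and H\"older. A conditional bound with a random right side can be followed by a bound on that right side. In every sum over samples or tasks, the constant is the same for all terms.

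We use two standard facts about random elements of a Euclidean space.
\begin{itemize}
\item[(H)] If $X$ is a polynomial of degree at most $2s$ in Gaussian variables, then $\|X\|\prec(\E\|X\|^2)^{1/2}$. This is hypercontractivity.
\item[(S)] If the $X_i$ are independent and $\|X_i\|\prec a_i$, then $\|\sum_i(X_i-\E X_i)\|\prec(\sum_ia_i^2)^{1/2}$. This is symmetrization followed by the Khintchine--Kahane inequality.
\end{itemize}
We also use that the unit ball of a $p$-dimensional normed space has a $1/4$-net of size at most $9^p$.

\begin{lemma}\label{lem:noise}
Let $N,N'\in\R^{p\times d}$ have jointly independent rows, each satisfying $\E e^{a^\top\nu}\le e^{C\|a\|^2}$ for all $a$. Fix $K\in\R^{p\times p}$, $A\in\R^{p\times d}$, an integer $1\le h\le d$ and $\tau\ge dh$. Each of the following has probability at least $1-e^{-\tau}$.
\begin{enumerate}
\item[(a)] The $h$ largest singular values of $N^\top KN'$ sum to at most $C(\sqrt{\tau h}\,\|K\|_F+\tau\|K\|)$.
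\item[(b)] $\|N^\top Av\|\le C\sqrt\tau\,\|Av\|$ for all $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in (a) is the maximum of $\tr(O^\top N^\top KN'O')$ over $O,O'\in\R^{d\times h}$ of spectral norm at most one. Restricting both to a $1/4$-net loses at most a factor two. For fixed $O,O'$, the trace equals $\xi^\top F\xi'$, where $F=K\otimes I_h$ and $\xi,\xi'$ stack the rows of $NO,N'O'$. These two vectors are independent and obey the same exponential bound as the rows. With $g$ standard Gaussian and $|\theta|\le c/\|F\|$,
\[
\E e^{\theta\xi^\top F\xi'}\le\E e^{C\theta^2\|F\xi'\|^2}=\E e^{\sqrt{2C}\theta g^\top F\xi'}\le\E e^{2C^2\theta^2\|F^\top g\|^2}\le e^{C'\theta^2h\|K\|_F^2}.
\]
Chernoff's bound and a union over $81^{dh}$ pairs prove (a).

For (b), $a^\top Nw$ is sub-Gaussian with bounded variance proxy for unit $a,w$. Take a union bound over nets for $w\in\R^d$ and for $a$ in the range of $A$, which has dimension at most $d$.
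\end{proof}

Write $P=V^\top V$, where $V\in\R^{\rho\times d}$ has orthonormal rows. To each sample attach the feature vector
\[
\psi=\bigotimes_{a=2}^s\big(1,Vx^{(a)}\big)\in\R^D,\qquad \E\psi\psi^\top=I_D .
\]
Let $\Psi_j,\Psi_j'\in\R^{m\times D}$ collect the features in the two halves of task $j$. Then $K_j=\Psi_j\Psi_j'^\top$.

\begin{lemma}\label{lem:psi}
We have $\|K_j\|_F\prec m\sqrt D$. There is a constant $C_0\ge1$, depending only on $s$, such that $\|K_j\|\le C_0(m+D)+\zeta_j$ with $0\le\zeta_j\prec\sqrt{D(m+D)}$.
\end{lemma}

\begin{proof}
The first claim follows from (H), since each entry of $K_j$ has second moment $D$.

For the second we use \cite[Corollary 2.2 and Lemma 2.5]{bbvh}. They imply that a centered Gaussian matrix $X$ with both dimensions at most $D$ satisfies
\[
\E\|X\|\le C\big(\|\E XX^\top\|^{1/2}+\|\E X^\top X\|^{1/2}+\|\operatorname{Cov}X\|^{1/2}\log^{3/2}(2D)\big),
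\]
where $\operatorname{Cov}X$ is the covariance matrix of the entries.

Take $D$ independent samples. Let $\Psi^{(b)}$ be their feature matrix using only the first $b$ tensor factors, with rows $\psi_i^{(b)}$. We show by induction that $\|\Psi^{(b)}\|\prec\sqrt D$ for $b\le s-1$. The matrix $\Psi^{(0)}$ is a column of ones and has norm $\sqrt D$.

Up to column order, $\Psi^{(b)}=[\Psi^{(b-1)},X]$, where $X$ has rows $\psi_i^{(b-1)}\otimes g_i$ with independent $g_i\sim\mathcal N(0,I_\rho)$. Put $\omega=\max_i\|\psi_i^{(b-1)}\|$. Given $\Psi^{(b-1)}$, the three norms in the cited bound are $\rho\omega^2$, $\|\Psi^{(b-1)}\|^2$ and $\omega^2$. Moreover, $\|X\|$ is $\omega$-Lipschitz in $(g_i)$, and $\log^{3/2}(2D)\le C\sqrt{\rho+1}$. Gaussian concentration therefore gives, conditionally,
\[
\|X\|\prec\|\Psi^{(b-1)}\|+\omega\sqrt{\rho+1}.
\]
The largest norm among $D$ copies of $(1,g_i)$ is $\prec\sqrt{\rho+1}+\sqrt{\log D}\lesssim\sqrt{\rho+1}$. Hence $\omega\sqrt{\rho+1}\prec(\rho+1)^{b/2}\le\sqrt D$, which completes the induction.

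Now cut each of $\Psi_j,\Psi_j'$ into $\lceil m/D\rceil$ blocks of at most $D$ rows. Then $\|K_j\|\le\|\Psi_j\|^2+\|\Psi_j'\|^2$ is at most the sum of the squared norms of all blocks. These are independent and each is $\prec D$. The sum has mean at most $C_0(m+D)$, and (S) bounds its absolute deviation $\zeta_j$.
\end{proof}

\section{Proofs for the Moment Estimator}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
For $t_1,\dots,t_s\in\R^d$ and $t=s^{-1/2}\sum_at_a$, integrating out the cloning noise gives
\[
\E\Big[\prod_{a=1}^se^{t_a^\top x^{(a)}-\|t_a\|^2/2}\,\Big|\,x,y\Big]=e^{t^\top x-\|t\|^2/2}.
\]
Differentiate once in each of $\ell$ distinct variables $t_a$, at zero. This shows that the tensor product of $\ell$ distinct clones has conditional mean $s^{-\ell/2}\He_\ell(x)$.

Let $T_j=\E[yx^{(1)}\psi^\top]\in\R^{d\times D}$ for task $j$. For each $\ell\le s$, this matrix has $\binom{s-1}{\ell-1}$ blocks equal to $s^{-\ell/2}H_{j,\ell}(V^\top)^{\otimes(\ell-1)}$. The entries of $x^{(1)}\psi^\top$ are orthonormal in $L^2$, so Bessel's inequality applies. We obtain
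\begin{equation}\label{eq:T}
M(P)=\frac1k\sum_jT_jT_j^\top,\qquad \|T_j\|_F^2\le\E y^2\le1 .
\end{equation}
The function $t\mapsto\E[f^j(Wx)e^{t^\top x-\|t\|^2/2}]=\E f^j(Wx+Wt)$ depends only on $\Pi t$. Hence $H_{j,\ell}=\Pi H_{j,\ell}\Pi^{\otimes(\ell-1)}$. Together with \eqref{eq:T}, this proves (a).

In (b) we have $\Pi P\Pi\succeq\frac34\Pi$. Tensor powers preserve this inequality, and we substitute it in \eqref{eq:M}.

For (c), the kernel of $M_s$ consists of the $u$ with $u^\top H_{j,\ell}=0$ for all $j$ and all $\ell\le s$. These kernels decrease in $s$. If the rank never reaches $r$, some unit $u$ in the row space of $W$ lies in all of them. Take an orthonormal basis containing $u$. Every Hermite coefficient of $f^j(Wx)$ with positive degree in $u^\top x$ vanishes, so no $f^j(Wx)$ depends on $u^\top x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Write $M=M(P)$. Let $\mathcal G$ be generated by clones $2,\dots,s$ of all samples. The features and the $\chi_j$ are $\mathcal G$-measurable. For each sample, write
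\[
yx^{(1)}=\mu+\nu,\qquad \mu=\E[yx^{(1)}\mid\mathcal G].
\]
Given $\mathcal G$, the first clone is standard Gaussian, and $|y\,u^\top x^{(1)}|\le|u^\top x^{(1)}|$ for all $u$. So $\|\mu\|\le1$, and the vectors $\nu$ satisfy the hypothesis of Lemma~\ref{lem:noise} conditionally on $\mathcal G$.

Split $Z_j=R_j+N_j$ accordingly, and use primes for the second half. Stack the tasks to form $R,N,R',N'$, and let $K$ be block diagonal with blocks $\chi_jK_j$. Then $\hat M(P)$ is the symmetric part of
\begin{equation}\label{eq:four}
\frac1{km^2}\big(N^\top KN'+N^\top KR'+R^\top KN'+R^\top KR'\big).
\end{equation}
Since \eqref{eq:main} is symmetric in $u,v$, it suffices to prove it for \eqref{eq:four}.

Put $B_j=R_j^\top\Psi_j/m=T_j+\Delta_j$. This is an average of $m$ independent copies of $\mu\psi^\top$, which has mean $T_j$. For a fixed matrix $F$ with $D$ rows, (H) gives $\|\mu\psi^\top F\|_F\le\|F^\top\psi\|\prec\|F\|_F$. With (S), we get
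\begin{equation}\label{eq:Delta}
\|\Psi_jF\|_F\prec\sqrt m\,\|F\|_F,\qquad \|\Delta_jF\|_F\prec\|F\|_F/\sqrt m .
\end{equation}
In particular $\|\Delta_j'\|_F\prec\sqrt{D/m}$. The two halves are independent, so
\begin{equation}\label{eq:Delta2}
\|\Psi_j\Delta_j'^\top\|_F\prec\sqrt D,\qquad \|\Delta_j\Delta_j'^\top\|_F\prec\sqrt D/m .
\end{equation}
Finally, let $S=(M+\alpha I)^{-1/2}$. By \eqref{eq:T} and $\operatorname{rank}M\le r$, for unit $v$,
\begin{equation}\label{eq:S}
\|ST_j\|_F^2\le1/\alpha,\qquad \sum_j\|ST_j\|_F^2\le kr,\qquad \|S^{-1}v\|\le\|v\|_M+\sqrt\alpha .
\end{equation}

\emph{Step 1: the first term.} We have $\|K\|\le\kappa$ and $\|K\|_F\prec m\sqrt{kD}$. Also $d\kappa/(km^2)=2C_0(\alpha+\eta)$. Lemma~\ref{lem:noise}(a) with $h=1$ gives $\|N^\top KN'\|/(km^2)\prec\alpha+\eta$.

\emph{Step 2: the mixed terms.} Note that $K_jR_j'=m\Psi_jB_j'^\top$. Lemma~\ref{lem:noise}(b) with $A=KR'$ gives a variable $Y\prec1$ such that, for all $v$,
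\begin{equation}\label{eq:mixed}
\frac{\|N^\top KR'v\|}{km^2}\le Y\frac{\sqrt d}{km}\Big(\sum_j\|\Psi_jB_j'^\top v\|^2\Big)^{1/2}.
\end{equation}
Split $B_j'=T_j+\Delta_j'$. By \eqref{eq:Delta2}, the $\Delta_j'$ part contributes $\prec\sqrt{dkD}/(km)=\eta$, uniformly over unit $v$.

For the $T_j$ part, let $G=\frac1{km}\sum_jST_j\Psi_j^\top\Psi_jT_j^\top S$. Its mean is $SMS\preceq I$. It is a sum over independent samples, so (H), (S) and \eqref{eq:S} give
\[
\|G-\E G\|_F\prec\frac1{km}\Big(m\sum_j\|ST_j\|_F^4\Big)^{1/2}\le\sqrt{\frac r{km\alpha}}=\sqrt{\frac rd}\le1 .
\]
Thus $\|G\|\prec1$. Since $\sum_j\|\Psi_jT_j^\top v\|^2\le km\|G\|\,\|S^{-1}v\|^2$, this part contributes at most $Y\|G\|^{1/2}(\sqrt\alpha\|v\|_M+\alpha)$. The term $R^\top KN'$ is bounded in the same way, with $u$ in place of $v$.

\emph{Step 3: the last term without the indicators.} The last term of \eqref{eq:four} is $\frac1k\sum_j\chi_jB_jB_j'^\top$. We first consider
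\[
\frac1k\sum_jB_jB_j'^\top-M=\frac1k\sum_j\big(\Delta_jT_j^\top+T_j\Delta_j'^\top+\Delta_j\Delta_j'^\top\big).
\]
Each of the three sums has independent centered terms. By (S), \eqref{eq:Delta} and \eqref{eq:S},
\[
\Big\|\frac1k\sum_j\Delta_jT_j^\top S\Big\|_F\prec\sqrt{\frac r{km}}\le\sqrt\alpha .
\]
So the first sum, tested against $u,v$, is at most $\sqrt\alpha\|v\|_M+\alpha$ times a variable $\prec1$ that does not depend on $u,v$. The second is symmetric. By (S) and \eqref{eq:Delta2}, the third has Frobenius norm $\prec\sqrt{D/k}/m\le\eta$.

\emph{Step 4: the discarded tasks.} By \eqref{eq:T}, \eqref{eq:Delta} and \eqref{eq:Delta2}, $\|B_jB_j'^\top\|\le1+Y_1+Y_2$ with $Y_1\prec m^{-1/2}$ and $Y_2\prec\sqrt D/m$. Since $\eta\le1$, we have $\kappa\ge2C_0(m+D)$. So $\chi_j=0$ implies both $\zeta_j>\kappa/2$ and $\|K_j\|_F>\kappa$. By Lemma~\ref{lem:psi},
\begin{align*}
(1-\chi_j)\|B_jB_j'^\top\|&\le\Big(\frac{2\zeta_j}\kappa\Big)^2+Y_1\frac{2\zeta_j}\kappa+Y_2\frac{\|K_j\|_F}\kappa\\
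&\prec\frac{D(m+D)}{\kappa^2}+\frac{\sqrt{D+D^2/m}}\kappa+\frac D\kappa\le\frac{4D}\kappa\le2\eta .
\end{align*}
The average over $j$ obeys the same bound. Steps 1--4 prove \eqref{eq:main}.

\emph{The case $s=1$.} Here $\mathcal G$ is trivial, $\chi_j=1$ and $B_j=B_j'=T_j$. The last term of \eqref{eq:four} equals $M$. Moreover $\|K\|=m$, $\|K\|_F=m\sqrt k$, and the sum in \eqref{eq:mixed} equals $km\|v\|_M^2$. Three applications of Lemma~\ref{lem:noise} with $\tau=d+\log(3/\delta)$ finish the proof.
\end{proof}

\section{Proofs for Subspace Recovery}\label{app:upper}

Assumption~\ref{ass} is in force in this section.

\begin{lemma}\label{lem:pert}
Fix $P$ of rank $\rho$ with $\|(I-P)W^\top\|\le1/2$. With probability at least $1-\delta$, the top $r$ eigenvectors of $\hat M(P)$ are within distance $\Lambda\eps_\rho$ of $W$.
\end{lemma}

\begin{proof}
Put $\lambda_0=(3/4)^{s-1}\lambda$, so that $M=M(P)\succeq\lambda_0\Pi$. With the factor $\Lambda$ of Theorem~\ref{thm:moment}, let
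\[
\gamma=\Lambda\big(\sqrt{\alpha/\lambda_0}+\eta/\lambda_0\big)\lesssim\Lambda\eps_\rho .
\]
We show that the distance is at most $6\gamma$. We may assume $\gamma\le1/6$, and then $\eta\le1$ and $\alpha\le\lambda_0$. On the event \eqref{eq:main}, all vectors $u,v$ satisfy
\begin{equation}\label{eq:rel}
|u^\top(\hat M-M)v|\le\gamma\Big[\sqrt{\lambda_0}\big(\|u\|_M\|v\|+\|u\|\|v\|_M\big)+\lambda_0\|u\|\|v\|\Big].
\end{equation}
Taking $u=v$ gives
\begin{equation}\label{eq:psd}
\hat M\succeq(1-\gamma)M-2\gamma\lambda_0I .
\end{equation}
So the top $r$ eigenvalues of $\hat M$ are at least $\lambda_0/2$. A unit vector $w$ in their eigenspace can be written as $w=\hat Mv$ with $\|v\|\le2/\lambda_0$. Then $v^\top\hat Mv\le2/\lambda_0$, and \eqref{eq:psd} gives $\|v\|_M^2\le4/\lambda_0$. For a unit $u$ with $Wu=0$ we have $Mu=0$. Hence $|u^\top w|=|u^\top(\hat M-M)v|\le4\gamma$ by \eqref{eq:rel}.
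\end{proof}

\begin{lemma}\label{lem:fold}
Let $L\le2r$ and $\Lambda L\eps_*\le1$. With probability at least $1-\delta$ over the assignment, the $L$ folds are independent data sets satisfying Assumption~\ref{ass} with parameters $n',\lambda'$ such that $n'\lambda'\ge n\lambda/(2L)$. In particular, passing to a fold multiplies each $\eps_\rho$ by at most $2L$.
\end{lemma}

\begin{proof}
Independence given the assignment is clear. If $n\ge2L$, take $n'=\lfloor n/L\rfloor$ and $\lambda'=\lambda$.

Otherwise take $n'=n$ and $\lambda'=\lambda/(2L)$. The matrix Chernoff bound \cite{tropp} concerns a sum of independent positive semidefinite $r\times r$ matrices of norm at most one. If the sum has mean $\succeq\beta I$, then it is $\succeq\beta I/2$ except with probability $re^{-\beta/8}$. Apply this to $\sum_j\mathbf 1\{j\text{ is in the fold}\}WT_jT_j^\top W^\top$, with $P=I$ and $\beta=k\lambda/L$. Since $\lambda\le1/r$ and $n<2L$,
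\[
\beta\ge\frac{k\lambda^2}2\ge\frac d{2n^2\eps_*^2}\ge\frac{d\Lambda^2}8 .
\]
The total failure probability is at most $2d^2e^{-d\Lambda^2/64}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part (a) is the proof of Lemma~\ref{lem:pert}, using the case $s=1$ of Theorem~\ref{thm:moment}. In (b) and (c) we may assume $\Lambda\eps_*\le1$, because the distance never exceeds one.

(b) Let $\Lambda_0\ge1$ be a factor valid in both lemmas at level $\delta/3$, and take $\Lambda\ge(16\Lambda_0)^2$. Then $\eps_d\le\eps_*+\Lambda^{-1/2}\le1/(8\Lambda_0)$. Lemma~\ref{lem:fold} and Lemma~\ref{lem:pert} with $P=I$ give $\|(I-Q)W^\top\|\le4\Lambda_0\eps_d\le1/2$. Condition on the assignment and on fold 1. Lemma~\ref{lem:pert} with $P=Q$ then gives error at most $4\Lambda_0\eps_*$ on fold 2.

(c) Call a rank-$r$ projection $Q$ \emph{$t$-good} if at most $t$ singular values of $(I-Q)W^\top$ exceed $1/4$. Every $Q$ is $r$-good. We describe a round that turns a $t$-good projection into a $\lfloor t/2\rfloor$-good one. Divide fold 1 into $L=\lfloor\log_2r\rfloor+1$ folds and use one per round. After $L$ rounds we have $\|(I-Q)W^\top\|\le1/4$, and we finish on fold 2 as in (b).

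\emph{Parameters.} We use $3L+3$ events: three per round, two for the divisions, and one for the final step. Give each failure probability $\delta_0=\delta/(6L)$. Our two bounds on $\eps_*$ imply $\eps_*\le\Lambda^{-1/4}\log^{-3/2}(2r)$. Any factor $\Lambda_0=C\log^C(e/\delta_0)$ is at most $C'\sqrt L\log^C(e/\delta)$. By enlarging the constant in $\Lambda$, we can therefore make $\Lambda_0L\eps_*$ smaller than any prescribed constant. In particular, Lemma~\ref{lem:fold} applies to both divisions. Below, $m,\alpha,\eta,\kappa,\lambda_0$ refer to the current fold and to rank $\rho=\min\{2r,d\}$. We may then assume
\begin{equation}\label{eq:small}
\Lambda_0\big(\sqrt{\alpha/\lambda_0}+\eta/\lambda_0\big)\le\gamma:=1/49
\end{equation}
for each of the finitely many factors $\Lambda_0$ that appear.

\emph{The round.} Let $Q$ be $t$-good with $t\ge1$, and put $h=\lfloor t/2\rfloor+1$. Take a $1/4$-net of the spectral unit ball of $\R^{d\times t}$. For each $B$ in the net, choose a rank-$\rho$ projection $P_B$ whose range contains those of $Q$ and $B$. There are at most $9^{dt}\le81^{dh}$ candidates, and they are independent of the current fold. Retain a candidate if its block diagonal matrix $K$ satisfies $\|K\|_F\le\Lambda_0m\sqrt{kD}$. Output a rank-$r$ projection $Q'$ that minimizes
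\[
J(Q')=\max_{P\text{ retained}}\lambda_h\big((I-Q')\hat M(P)(I-Q')\big).
\]
If no candidate is retained, output $Q$.

\emph{One candidate sees the whole subspace.} By the singular value decomposition, $(I-Q)W^\top=B_*O^\top+E$, where $B_*\in\R^{d\times t}$, $\|B_*\|,\|O\|\le1$ and $\|E\|\le1/4$. Take a net point $B$ with $\|B-B_*\|\le1/4$ and put $P_0=P_B$. Then
\[
\|(I-P_0)W^\top\|=\big\|(I-P_0)\big((B_*-B)O^\top+E\big)\big\|\le1/2 .
\]
By Lemma~\ref{lem:psi}, $P_0$ is retained with probability at least $1-\delta_0$. By \eqref{eq:psd} and \eqref{eq:small}, with probability at least $1-\delta_0$,
\begin{equation}\label{eq:P0}
\hat M(P_0)\succeq(1-\gamma)\lambda_0\Pi-2\gamma\lambda_0I .
\end{equation}

\emph{The true subspace has a small objective.} Condition on $\mathcal G$, the labels and all vectors $\Pi x^{(1)}$. This fixes the retained candidates and their matrices $K$. The vectors $y(I-\Pi)x^{(1)}$ are now independent centered Gaussians with covariance at most $I$. Use them as the rows of $N,N'$. Then $(I-\Pi)\hat M(P)(I-\Pi)$ is the symmetric part of $N^\top KN'/(km^2)$. Its $h$-th eigenvalue is at most the average of the top $h$ singular values of the latter matrix.

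Apply Lemma~\ref{lem:noise}(a) with $\tau=5dh+\log(1/\delta_0)$, and take a union over the candidates. With probability at least $1-\delta_0$,
\[
J(\Pi)\le\frac C{km^2}\Big(\sqrt{\tau/h}\,\Lambda_0m\sqrt{kD}+\frac\tau h\kappa\Big)\le C\Lambda_0\log(e/\delta_0)(\alpha+\eta)\le\gamma\lambda_0 ,
\]
where the last step is \eqref{eq:small}.

\emph{Conclusion.} We have $J(Q')\le J(\Pi)\le\gamma\lambda_0$. Since $P_0$ is retained, \eqref{eq:P0} gives
\[
\lambda_h\big((I-Q')\Pi(I-Q')\big)\le\frac{3\gamma}{1-\gamma}=\frac1{16}.
\]
The left side is the square of the $h$-th singular value of $(I-Q')W^\top$. So $Q'$ is $(h-1)$-good, as required.
\end{proof}

\section{Proofs of the Lower Bounds}

Both proofs use labels in $\{\pm1\}$ and, as in \cite{niu,cck}, random tasks. Put $p=d-r\ge d/2$ and write $x=(z,x')\in\R^{r-1}\times\R^{p+1}$. The subspace is spanned by the coordinates $z$ and one unknown unit vector $w\in\R^{p+1}$.

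We use $\lceil k/2\rceil$ \emph{anchor} tasks, whose law does not depend on $w$, to cover the coordinates $z$. If $r=1$, their labels are random signs. For $r\ge2$ they are as follows.
\begin{itemize}
\item If $s=1$, their labels are $\sign(z_l)$, cycling through $l$. Each $l$ is used at least $k/(4r)$ times.
\item If $s\ge2$, their labels are $\sign(\|z\|^2-r+1)$. By rotation invariance, $\E[y(zz^\top-I)]$ is the identity times $\E\big|\|z\|^2-r+1\big|/(r-1)$. By (H) and H\"older's inequality, this scalar is at least $c/\sqrt r$.
\end{itemize}
In both cases, the anchors contribute to $M_s$ at least $c/r\ge\lambda$ times the projection onto $z$. The other $\lfloor k/2\rfloor\ge k/3$ tasks are called \emph{hard}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the hard tasks.} The polynomials in $z$ of degree at most $s-1$ form a subspace of Gaussian $L^2$ of dimension
\[
D_0=\binom{r+s-2}{s-1}\ge\frac{r^{s-1}}{(s-1)!}.
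\]
Draw a polynomial $\theta$ uniformly from its unit sphere, and let $q_\theta(z)$ be $\theta(z)$ clipped to $[-1,1]$. Each hard task draws its own $\theta$ and has
\[
\E[y\mid x]=a\sin(t)\,q_\theta(z),\qquad t=w^\top x',\qquad a^2=C\lambda\le1/4 .
\]

We check Assumption~\ref{ass} for every draw. By (H), $\E\theta(z)^4\le C$. The Paley--Zygmund inequality then gives $\langle q_\theta,\theta\rangle\ge\frac14\mathbb P(|\theta(z)|\ge\frac12)\ge c$. So the part of $q_\theta$ of degree at most $s-1$ has norm at least $c$. Since $\E[t\sin t]=e^{-1/2}$, the entries of $w^\top H_{j,\ell}$ indexed by $z$ form the tensor $ae^{-1/2}\E[q_\theta(z)\He_{\ell-1}(z)]$. Hence $\sum_{\ell\le s}\|w^\top H_{j,\ell}\|^2\ge ca^2$.

Reflection along $w$ only changes the sign of the regression function. It therefore commutes with each $H_{j,\ell}H_{j,\ell}^\top$, and $w$ is an eigenvector of these matrices. The hard tasks thus contribute at least $ca^2ww^\top\succeq\lambda ww^\top$ to $M_s$. With the anchors, $M_s\succeq\lambda\Pi$.

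\emph{Step 2: Fisher information of one hard task.} Let $\mathbb Q$ be the law with Gaussian inputs and independent uniform labels. After averaging over $\theta$, the first $i$ samples have the following density with respect to $\mathbb Q$:
\[
\mathcal R_i=\E_\theta\prod_{l\le i}\big(1+ay_l\sin(t_l)q_\theta(z_l)\big).
\]
For fixed $w$, let $\bar q_i$ be the posterior mean of the function $q_\theta$ given $i$ samples. Then
\begin{equation}\label{eq:chain}
\mathcal R_{i+1}=\mathcal R_i\big(1+ay_{i+1}\sin(t_{i+1})\bar q_i(z_{i+1})\big).
\end{equation}
The sequence $\bar q_i$ is a martingale, so $\beta_i=\E\|\bar q_i\|_{L^2}^2\le1$ is nondecreasing.

Move $w$ along a great circle with unit velocity $v\perp w$. The score is $\sum_{i\le n}(v^\top x_i')\,\partial_{t_i}\log\mathcal R_n$. The variables $v^\top x_i'$ are i.i.d.\ standard Gaussians, independent of all $(y_l,t_l,z_l)$. By exchangeability and \eqref{eq:chain}, the Fisher information is
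\begin{equation}\label{eq:fisher}
\mathcal I=n\,\E(\partial_{t_n}\log\mathcal R_n)^2\le4na^2\beta_{n-1}.
\end{equation}

To bound $\beta_{n-1}$, we estimate the Kullback--Leibler divergence of $2n$ samples from $\mathbb Q$ in two ways. Put $\omega=\E\sin^2t$. The chain rule, Pinsker's inequality for each label and monotonicity give
\[
\mathrm{KL}\ge\frac{\omega a^2}2\sum_{i=0}^{2n-1}\beta_i\ge\frac\omega2\,na^2\beta_{n-1}.
\]
On the other hand, Jensen's inequality gives
\[
\mathrm{KL}\le\log\E_{\mathbb Q}\mathcal R_{2n}^2=\log\E_{\theta,\theta'}\big(1+\omega a^2\langle q_\theta,q_{\theta'}\rangle\big)^{2n}\le\log\E_{\theta,\theta'}e^{2n\omega a^2\langle q_\theta,q_{\theta'}\rangle}.
\]
For fixed $\theta'$, the map $\theta\mapsto\langle q_\theta,q_{\theta'}\rangle$ is odd and $1$-Lipschitz. By concentration on the sphere, it is sub-Gaussian with mean zero and variance proxy $C/D_0$. This also holds for $D_0=1$, by boundedness. So $\mathrm{KL}\le Cn^2a^4/D_0$. Combining the two estimates with \eqref{eq:fisher} and $\beta_{n-1}\le1$ yields
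\[
\mathcal I\le\bar{\mathcal I}:=C\min\{n\lambda,\ n^2\lambda^2/r^{s-1}\}.
\]

\emph{Step 3: reduction to testing.} Let $\mathbb P_w$ be the law of all the data, averaged over the polynomials $\theta$. Its Fisher information along any great circle is at most $k\bar{\mathcal I}$. So the square root of its density moves in $L^2$ with speed at most $\frac12(k\bar{\mathcal I})^{1/2}$. Total variation is at most the $L^2$ distance between square roots. Hence
\[
\mathrm{TV}(\mathbb P_w,\mathbb P_{w'})\le\frac\pi4(k\bar{\mathcal I})^{1/2}\|w-w'\|.
\]
Put $\xi=\frac14\min\{1,(p/(k\bar{\mathcal I}))^{1/2}\}\asymp\min\{1,\eps_*\}$. For $\sigma\in\{\pm1\}^p$, let $w_\sigma=(\sqrt{1-\xi^2},\,\xi\sigma/\sqrt p)$, and let $W_\sigma$ be the corresponding representation. Sign vectors that differ in one coordinate give total variation at most $\pi/8<1/2$.

We finish with Assouad's argument \cite{tsybakov}. If $\sigma$ is uniform, any estimate $\hat\sigma$ errs in each coordinate with probability at least $1/4$. Its Hamming error has mean at least $p/4$ and is at most $p$. It is therefore at least $p/8$ with probability at least $1/7$. Choose $\hat\sigma$ to minimize $\dist(\hat W,W_{\hat\sigma})$. All angles between the $w_\sigma$ are acute, so on this event
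\[
2\dist(\hat W,W_\sigma)\ge\dist(W_{\hat\sigma},W_\sigma)\ge\|w_{\hat\sigma}-w_\sigma\|/\sqrt2\ge\xi/2 .
\]
The probability bound holds on average over $\sigma$ and the polynomials, hence for some fixed choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
The calculation follows the single-task one in \cite{dlb}, with a random sign added to each task. Let $\varphi$ vanish outside $[-1,1]$. On $[-1,1]$, let it be the degree-$s$ orthogonal polynomial for the Gaussian weight on that interval, scaled so that $|\varphi|\le1$. Its Hermite coefficients of order below $s$ vanish, and the one of order $s$ does not. Hence, for unit $w,w'$,
\[
|\E\varphi(w^\top x')\varphi(w'^\top x')|\le|w^\top w'|^s .
\]

Under $\mathbb P$, draw $w$ uniformly. Each hard task has $\E[y\mid x]=\pm a\varphi(w^\top x')$, with its own uniform sign. Taking $a^2=C\lambda\le1$ ensures Assumption~\ref{ass}. Under $\mathbb Q$, the hard tasks have independent uniform labels. The anchors are the same under both laws. Averaging over the signs gives
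\[
\frac{d\mathbb P}{d\mathbb Q}=\sum_A\mathcal R_A,\qquad \mathcal R_A=a^{|A|}\,\E_w\prod_{i\in A}y_i\varphi(w^\top x_i'),
\]
where $A$ ranges over sets of hard samples that meet every task an even number of times. The $\mathcal R_A$ are orthogonal under $\mathbb Q$, and $\mathcal R_\emptyset=1$.

If $s|A|>b$, each monomial of $\Phi$ has degree below $s$ in some input from $A$. So $\mathcal R_A$ is orthogonal to $\Phi$. If $|A|=2l$ and $2ls\le b$, then
\[
\E_{\mathbb Q}\mathcal R_A^2\le a^{4l}\,\E(w^\top w')^{2ls}\le a^{4l}\Big(\frac{2ls}{p+1}\Big)^{ls}\le a^{4l}(2b/d)^{ls}.
\]
Each such $A$ is a union of $l$ distinct within-task pairs, so there are at most $(kn^2)^l/l!$ of them. Sum over $l\ge1$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof for Few-shot Learning}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $\hat\Pi=\hat W^\top\hat W$, so that $\|W(I-\hat\Pi)\|\le\epsilon$.

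(a) Given $\hat Wx$, the value $f^*(Wx)$ is an $L\epsilon$-Lipschitz function of the remaining Gaussian coordinates. By the Gaussian Poincar\'e inequality, its conditional variance is at most $L^2\epsilon^2$. Take $f$ to be the conditional mean.

(b) The vector $\theta_0=\hat WW^\top\theta^*$ is feasible. Its logit differs from the true one by $\theta^{*\top}W(I-\hat\Pi)x$, which has second moment at most $a^2\epsilon^2$. The conditional cross-entropy is minimized at the true logit and has second derivative at most $1/4$. So $\theta_0$ has excess risk at most $a^2\epsilon^2/8$. The loss is $1$-Lipschitz in the logit and $\E\|\hat Wx\|^2=r$. Symmetrization and contraction therefore give $\E\mathcal L(\hat\theta;\hat W)-\mathcal L(\theta_0;\hat W)\le2a\sqrt{r/n_0}$.
\end{proof}

\end{document}
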